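\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ch}{\mathcal{C}}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Uniformly Random Weighted Voting Games\\ Match Random Weights down to the Scale $2^{-n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare a game chosen uniformly among all weighted voting games on $n$ agents with the game that has i.i.d.\ half-normal weights and a Gaussian quota near one half. For every $\epsilon>0$ there is a constant $C$ such that, for large $n$, the two can be coupled so that with probability at least $1-\epsilon$ they disagree on at most $n^C$ of the $2^n$ coalitions, and their normalized weights, quotas, Shapley values and Banzhaf values all differ by at most $n^C2^{-n}$. For the weights and quota, this precision is optimal up to the factor $n^C$. We deduce limit laws for the largest and smallest Shapley values of a uniformly random game, and we give a polynomial-time sampler with total variation error $o(1)$.

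The main step is a universality theorem for random matrices. The entire unit normal of the hyperplane spanned by $n$ random sign vectors in $\R^{n+1}$ can be coupled with a uniform point of the sphere so that, with probability at least $1-\epsilon$, their distance is at most $n^C2^{-n}$. Distance $n2^{-n}/3$ is unattainable.
\end{abstract}

\section{Introduction}

In a weighted voting game each agent holds a weight, and a coalition wins when its weight reaches a quota. The power of an agent, as measured by the Shapley value or the Banzhaf value, is an erratic function of these parameters. \citet{FOS} therefore proposed to draw the weights independently from a fixed distribution, and they computed the expected Shapley values of the heaviest and the lightest agent.

Their answers depend on the distribution, which the analyst has to supply. Yet there are only finitely many weighted voting games on $n$ agents, so there is a notion of a random game that involves no choice: pick one of them uniformly. This model describes what is true of \emph{most} games. It is also awkward, because it has no evident independence, and a game does not come with a preferred vector of weights. We ask:
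\emph{to what precision can a uniformly random game be replaced by a game with independent weights?}

We show that it can be replaced at almost the finest precision that counting allows. The right weights are half-normal. The two models can be coupled so that, with probability $1-\epsilon$, all weights agree up to $n^{C}2^{-n}$ and the games agree on all but $n^C$ coalitions, where $C$ depends only on $\epsilon$. This is much more than convergence of the histogram of the weights, or of a few weights at a time. It treats all agents jointly, and it covers extreme weights, gaps between weights, and the full vector of Shapley values.

The proof has two parts. First, a uniformly random game lies next to the normal vector of a hyperplane spanned by random sign vectors. Second, this normal vector is uniform on the sphere down to the scale $2^{-n}n^{C}$. For the second part we perturb the normal vector slightly and compute its density. The density differs from its Gaussian counterpart by three factors, $e^{-3/4}$, $e^{1/2}$ and $e^{1/4}$, and these cancel.

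\paragraph{Structure of the paper}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:defs} fixes notation and lists the results we quote. Section~\ref{sec:main} states the coupling theorem (Theorem~\ref{thm:main}), the theorem on normal vectors (Theorem~\ref{thm:normal}) and their applications. Section~\ref{sec:half} computes power in the half-normal model. Section~\ref{sec:proof} derives Theorem~\ref{thm:main} from Theorem~\ref{thm:normal}. After some conjectures in Section~\ref{sec:conj}, we prove Theorem~\ref{thm:normal} in Section~\ref{sec:normal} and conclude in Section~\ref{sec:concl}.

\section{Related Work}\label{sec:related}

Besides \citet{FOS}, expected power under random weights has been studied by \citet{JT} and \citet{BKSSZ}. \citet{Neyman} proved that the Shapley values approach the normalized weights in $\ell_1$ when all weights are small compared with the quota and its complement; see also \citet{LM} and \citet{Kurz}. In all of these works the weights, or their distribution, are given in advance.

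Counting weighted voting games is essentially the problem of counting threshold functions. \citet{Zuev} showed, using a theorem of \citet{Odlyzko}, that there are $2^{(1+o(1))n^2}$ threshold functions, and \citet{KKS} refined the estimate. The asymptotic formula $2\binom{2^n-1}{n}$ appears in \citet{Irmatov}; see \citet{Xie} for recent work on threshold functions and on spans of sign vectors. We do not claim the count as new. Our argument happens to reprove it, so we do not need to assume it. Weighting a basis by the sizes of the subspaces in its flag, as we do in Lemma~\ref{lem:kraft}, is an idea from Irmatov's work, and the assignment of chambers to bases is in the tradition of \citet{GZ}.

The closest predecessor of Theorem~\ref{thm:normal} is due to \citet{NV}. For subgaussian entries, they prove that $n^{c}$ coordinates of the normal vector are asymptotically independent Gaussians, for some small $c>0$, with polynomially small error. They also bound the largest and smallest coordinates. We treat only sign entries, but we control all coordinates at once, at the optimal exponential scale. Other work at the scale $2^{-n}$ concerns the singularity probability \citep{Tikhomirov,HSW} and the smallest singular value \citep{HC}. The last paper also uses Gaussian smoothing and a change of variables.

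Several of our tools are borrowed. The density formula is of Kac--Rice type \citep{AW}. The second moment in Lemma~\ref{lem:typical} is of the kind used for random number partitioning \citep{BCP}. Writing a random determinant as a product of distances is standard \citep[e.g.,][]{TV}. The dyadic incidence count in Lemma~\ref{lem:flag} follows \citet{Beck}.

\section{Definitions}\label{sec:defs}

\paragraph{General notation}
We put $d=n+1$ and $N=2^n$, and index the coordinates of $\R^d$ by $0,\dots,n$. A \emph{sign vector} is an element of $\{\pm1\}^d$. Random sign vectors are uniform and independent unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma$ for the uniform probability measure on the unit sphere of $\R^d$, and $\gamma_\delta$ for the density of $N(0,\delta^2)$, with $\gamma=\gamma_1$. An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$. For $0<r\le1$, the points of the sphere within distance $r$ of a given unit vector have measure at most $r^n$.

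\paragraph{Weighted voting games}
Given weights $w_1,\dots,w_n\ge0$ and a quota $0<q\le\sum_iw_i$, a coalition $B\subseteq[n]$ wins if $\sum_{i\in B}w_i\ge q$. The \emph{game} is the family of winning coalitions, and $[q;w]$ is one of its \emph{representations}. The representation is \emph{normalized} if $\sum_iw_i=1$. Agent $i$ is \emph{pivotal} for $B\not\ni i$ if $B$ loses and $B\cup\{i\}$ wins. An agent who is never pivotal is \emph{null}.

We encode a coalition by $y\in\{\pm1\}^n$, where $y_j=1$ marks the members. Let $I_i(m)$ be the probability that $i$ is pivotal when the $y_j$, $j\neq i$, are independent with mean $m$. The Banzhaf value and, by the formula of \citet{Owen}, the Shapley value are
\[
\beta_i=I_i(0),\qquad \varphi_i=\frac12\int_{-1}^1I_i(m)\,dm .
\]

\paragraph{The two models}
The \emph{uniform game} $G$ is chosen uniformly among all weighted voting games on the agents $1,\dots,n$. For the \emph{Gaussian game} $G^*$, take independent standard normals $g_0,\dots,g_n$, let $S=\sum_{i=1}^n|g_i|$, and use the weights and quota
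\[
w_i^*=\frac{|g_i|}{S},\qquad q^*=\frac12+\frac{g_0}{2S}.
\]
Thus $y$ wins in $G^*$ if and only if $\sum_j|g_j|y_j\ge g_0$. The event $q^*\notin(0,1]$ has vanishing probability and plays no role.

\paragraph{Quoted results}
\begin{enumerate}
\item[(F1)] Any $m$ hyperplanes through the origin cut $\R^{k+1}$ into at most $2\sum_{j\le k}\binom{m-1}{j}$ regions (Schl\"afli's bound).
\item[(F2)] A random $d\times d$ sign matrix is singular with exponentially small probability. Moreover, there is a constant $C_0$ such that whp the span of $d-C_0$ random sign vectors contains no sign vectors other than these and their negatives \citep[main theorem and Corollary~4]{KKS}.
\item[(F3)] The smallest singular value of a random $d\times d$ sign matrix is whp at least $1/d$ \citep{RV}.
\item[(F4)] Given at most $N$ points in a real projective space and $j\ge2$, the number of lines containing at least $j$ of the points is $O(N^2/j^3+N/j)$ \citep{ST}. The general case reduces to the plane by a generic projection.
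\item[(F5)] If $f$ is a polynomial of degree $s$ on $\{\pm1\}^d$ and $p\ge2$, then $\|f\|_p\le(p-1)^{s/2}\|f\|_2$, with norms taken under the uniform measure \citep[Chapter~9]{OD}.
\end{enumerate}

\section{Main result and applications}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$, the games $G$ and $G^*$ can be coupled so that the following hold simultaneously with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] Every normalized representation $[q;w]$ of $G$ satisfies
\[
|q-q^*|\le n^C2^{-n}\qquad\text{and}\qquad \max_i|w_i-w_i^*|\le n^C2^{-n}.
\]
\item[(b)] The games $G$ and $G^*$ disagree on at most $n^C$ coalitions.
\item[(c)] For all $i$, both $|\varphi_i(G)-\varphi_i(G^*)|$ and $|\beta_i(G)-\beta_i(G^*)|$ are at most $n^C2^{-n}$.
\end{enumerate}
If $n^C$ is replaced by $1/20$, then the probability of (a) tends to $0$ under every coupling.
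\end{theorem}

By letting $\epsilon\to0$ slowly, we may have (a)--(c) whp, with $n^C$ replaced by any fixed function that grows faster than all polynomials. The theorem also holds if games are counted up to renaming the agents (Remark~\ref{rem:iso}).

Theorem~\ref{thm:main} rests on the following statement. Let $A$ be a random $n\times d$ sign matrix, and let $\nu$ be a unit vector in its kernel, with a uniformly random sign. By (F2), whp $A$ has rank $n$; otherwise define $\nu$ arbitrarily.

\begin{theorem}\label{thm:normal}
For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$, the vector $\nu$ can be coupled with $U\sim\sigma$ so that
\[
\Pr\big[\|\nu-U\|\le n^C2^{-n}\big]\ge1-\epsilon .
\]
Under every coupling, $\Pr[\|\nu-U\|\le n2^{-n}/3]\to0$.
\end{theorem}

The passage from matrices to games is constructive.

\begin{theorem}\label{thm:sample}
There is a randomized algorithm, running in time polynomial in $n$, that outputs a representation of a game whose distribution is within total variation distance $o(1)$ of that of $G$.
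\end{theorem}

As an application we obtain the distribution of power in a uniformly random game. Let $\Phi$ be the standard normal distribution function, and define $b_n$ by $2n(1-\Phi(b_n))=1$.

\begin{corollary}\label{cor:power}
Let $\varphi_{(1)}\le\dots\le\varphi_{(n)}$ be the sorted Shapley values of $G$. For fixed $t\geq 0$, $z\in\R$ and $p\in(0,1)$,
\begin{gather*}
\Pr[n^2\varphi_{(1)}>t]\to e^{-2t/\pi},\qquad
\Pr\Big[\sqrt{2\log n}\,\big(\sqrt{2/\pi}\,n\varphi_{(n)}-b_n\big)\le z\Big]\to e^{-e^{-z}},\\
n\varphi_{(\lceil pn\rceil)}\to\sqrt{\pi/2}\;\Phi^{-1}\big(\tfrac{1+p}2\big)\quad\text{in probability}.
\end{gather*}
In particular, $n\varphi_{(n)}/\sqrt{\pi\log n}\to1$ in probability. The same limits hold for the normalized Banzhaf values $\beta_i/\sum_j\beta_j$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(c) with $\epsilon$ arbitrarily small, it is enough to treat $G^*$. Theorem~\ref{thm:half} below shows that whp both indices equal $(1+O(n^{-1/3}))\sqrt{\pi/2}\,|g_i|/n$, simultaneously for all $i$. The claims are now the classical limit laws for the minimum, the maximum and the quantiles of $|g_1|,\dots,|g_n|$.
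\end{proof}

\section{The Half-Normal Distribution}\label{sec:half}

\begin{theorem}\label{thm:half}
Whp $S=\sqrt{2/\pi}\,n+O(n^{0.6})$ and, for all $i$,
\[
\varphi_i(G^*)=\big(1+O(n^{-1/3})\big)\frac{|g_i|}{S},\qquad
\beta_i(G^*)=\big(1+O(n^{-1/3})\big)\sqrt{\frac2{\pi n}}\,|g_i| .
\]
\end{theorem}

\begin{proof}
Whp the estimate for $S$ holds, $\sum_jg_j^2=n+O(n^{0.6})$, and $n^{-2}\le|g_j|\le\log n$ for all $j$. Whp we also have
\begin{equation}\label{eq:sin}
\sum_{j=1}^n\sin^2(tg_j)\ge\min(nt^2/3,\,n^{0.9})\qquad\text{for all }|t|\le n^{10}.
\end{equation}
For $|t|\le1/\log n$ this follows from $\sin^2u\ge u^2/2$ on $[-1,1]$. For larger $|t|$ each term has mean $(1-e^{-2t^2})/2\ge1/(2\log^2n)$, and we apply Hoeffding's inequality on a grid of spacing $n^{-2}$. Fix $g$ with these properties.

Let $|m|\le n^{-1/2}\log n$, let the $y_j$ be independent signs with mean $m$, and put $X=n^{-1/2}\sum_{j\ne i}|g_j|y_j$. For $|t|\le\log n$, Taylor expansion gives
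\[
\Ex e^{\mathrm itX}=\exp\big(\mathrm itmS/\sqrt n-t^2/2\big)\big(1+O(n^{-0.39})\big).
\]
Since $|\Ex e^{\mathrm iuy_j}|^2=1-(1-m^2)\sin^2u$, inequality \eqref{eq:sin} gives $|\Ex e^{\mathrm itX}|\le e^{-\Omega(\log^2n)}$ for $\log n\le|t|\le n^{10}$. By Fourier inversion, the sum of $X$ and an independent $N(0,n^{-10})$ variable has density $\gamma(u-mS/\sqrt n)+O(n^{-0.39})$, uniformly in $u$.

Agent $i$ is pivotal exactly when $\sqrt nX\in[g_0-|g_i|,g_0+|g_i|)$. The corresponding interval for $X$ has length at least $n^{-5/2}$, while the added noise exceeds $n^{-4}$ in absolute value only with exponentially small probability. Hence
\[
I_i(m)=\frac{2|g_i|}{\sqrt n}\Big(\gamma\big(mS/\sqrt n\big)+O(n^{-0.39})\Big).
\]
Taking $m=0$ gives the Banzhaf value. For $|m|>n^{-1/2}\log n$, Hoeffding's inequality gives $I_i(m)\le e^{-\Omega(\log^2n)}$. Integrating over $m$ gives the Shapley value.
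\end{proof}

\section{Proving Theorem~\ref{thm:main}}\label{sec:proof}

The $N$ hyperplanes $x^\perp$, where $x$ is a sign vector, cut $\R^d$ into open cones called \emph{chambers}. A chamber corresponds to the threshold function $y\mapsto\operatorname{sign}(\sum_{j\ge1}v_jy_j-v_0)$, where $v$ is any of its points. By (F1), the number $T_n$ of chambers satisfies
\begin{equation}\label{eq:upper}
T_n\le(1+o(1))\,2N^n/n!\,,\qquad T_n\le2(eN/n)^n .
\end{equation}
We first show how a random sign matrix selects an almost uniform chamber.

\subsection{From matrices to chambers}

Let $M$ be a random $d\times d$ sign matrix with rows $x_1,\dots,x_d$, the first $n$ of which form $A$. Let $V_r=\spn(x_1,\dots,x_r)$, and let $m_r$ be the number of pairs $\pm x$ of sign vectors in $V_r$.

\begin{lemma}\label{lem:flag}
There is a sequence $\eta_n\to0$ such that whp $\prod_{r=1}^nm_r\le(1+\eta_n)\,n!$.
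\end{lemma}

\begin{proof}
By (F2), whp $m_r=r$ for all $r\le d-C_0$. It therefore suffices to show that each of the boundedly many increments $\Delta_r=m_r-m_{r-1}$ with $d-C_0<r\le n$ is bounded in probability. We use induction: assuming this for $\Delta_{r-1}$, we prove it for $\Delta_r$.

Fix $\eta>0$, and choose a constant $h$ with $\Pr[\Delta_{r-1}>h]\le\eta$ for all large $n$. Condition on $V_{r-2}$, and map each pair $\pm x$ outside $V_{r-2}$ to the projective space of $\R^d/V_{r-2}$. The \emph{mass} of a point is its number of preimages. Call a point \emph{light} if its mass is between $1$ and $h$, and \emph{heavy} if its mass exceeds $h$.

Let $a,b$ be the images of $x_{r-1},x_r$. They have the same distribution, and the mass of $a$ is $\Delta_{r-1}$. So, except with total probability $2\eta+o(1)$, they are distinct light points. In that case $\Delta_r$ is at most the total mass of the line $ab$, which we now bound.

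First, $\Ex[m_r/N]\le\Pr[x_d\in V_n]=o(1)$. So for some $\theta_n\to0$, whp the line has mass at most $\theta_nN$. Next, by (F4), the probability that $a,b$ are distinct light points on a line with between $j$ and $2j$ light points is at most
\[
O\Big(\frac{N^2}{j^3}+\frac Nj\Big)\Big(\frac{2jh}{N}\Big)^2=O\Big(h^2\Big(\frac1j+\frac jN\Big)\Big).
\]
Sum this over dyadic $j$ from $j_0$ to $\theta_nN$, where $j_0$ is a large constant. Except with a further probability $\eta+o(1)$, the line has fewer than $j_0$ light points, and hence light mass at most $j_0h$.

It remains to bound the heavy mass. Count triples of pairs $(\pm x,\pm x',\pm x'')$ such that $x,x'$ map to distinct light points on a line with fewer than $j_0$ light points, and $x''$ maps to a heavy point of that line. The pairs $\pm x$ and $\pm x''$ determine the line, which leaves at most $j_0h$ choices for $\pm x'$. So there are at most $N^2j_0h$ triples. Thus the expectation of the heavy mass of $ab$, restricted to the event we are considering, is at most $j_0h$. Markov's inequality completes the induction.
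\end{proof}

Call $M$ \emph{good} if it is invertible, every entry in the top row (row $0$) of $M^{-1}$ is nonzero, and the bound of Lemma~\ref{lem:flag} holds. These entries are ratios of minors, so by (F2) $M$ is good whp.

Suppose that $M$ is invertible and that the top row of $M^{-1}$ has no zero. Let $r_1,\dots,r_d$ be the columns of $M^{-1}$. For $j<d$ let $s_j$ be the sign of coordinate $0$ of $r_j$, and let $s_d=1$. Define
\begin{equation}\label{eq:v}
z_j=s_jx_j,\qquad u_j=s_jr_j,\qquad v(M)=\sum_{j=1}^d(3\,d!)^{j-d}\,u_j .
\end{equation}
The bases $(z_j)$ and $(u_j)$ are dual to each other. Hence the coordinate vector $e_0$ equals $\sum_ja_jz_j$, where $a_j=\ip{e_0}{u_j}$ is positive for $j<d$.

For a sign vector $x$, Cramer's rule shows that $\ip x{u_j}\det M$ is an integer of absolute value at most $d!$. So $\ip x{v(M)}$ has the sign of the last nonzero term among $\ip x{u_1},\dots,\ip x{u_d}$. It follows that $v(M)$ lies in a chamber $\ch(M)$, that each $z_j$ is positive on $\ch(M)$, and that $r_d$ lies in the closure of $\ch(M)$. The vector $r_d$ spans the kernel of $A$, and negating $x_d$ negates it. We may therefore take $\nu=r_d/\|r_d\|$.

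\begin{lemma}\label{lem:kraft}
We have $T_n\sim2N^n/n!$, and the distribution of $\ch(M)$ is within total variation distance $o(1)$ of uniform.
\end{lemma}

\begin{proof}
Fix a chamber $\ch$, and consider the tuples $(z_1,\dots,z_d)$ that arise from good matrices with $\ch(M)=\ch$. We claim that for such a tuple, $z_{r+1},\dots,z_d$ determine both $V_r$ and $\sum_{j\le r}a_jz_j$.

For $r=d$ these are $\R^d$ and $e_0$. For the inductive step, take two tuples $z,z'$ with $V_r=V_r'$, with $\sum_{j\le r}a_jz_j=\sum_{j\le r}a_j'z_j'$, and with $z_r=z_r'$. For $j<r$, the vector $z_j'$ lies in $V_r$, so it is orthogonal to $u_{r+1},\dots,u_d$. It is also positive on $\ch$, and so $\ip{z_j'}{u_r}\ge0$. Pairing the two sums with $u_r$ gives
\[
a_r=a_r'+\sum_{j<r}a_j'\ip{z_j'}{u_r}\ge a_r'.
\]
By symmetry $a_r=a_r'$. Since $a_j'>0$ for $j<r$, each such $z_j'$ lies in $V_r\cap u_r^\perp=V_{r-1}$. This proves the claim.

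Now choose $z_d,z_{d-1},\dots$ in turn, each uniformly among the sign vectors that are positive on $\ch$ and lie in the subspace determined by the earlier choices. Stop if the choices no longer extend to one of our tuples. Each of our tuples is produced with probability $\prod_{r=1}^d1/m_r\ge1/((1+\eta_n)Nn!)$. So there are at most $(1+\eta_n)Nn!$ of them. Each comes from at most $2^n$ of the $(2N)^d$ matrices, and therefore
\[
\Pr[M\text{ is good and }\ch(M)=\ch]\le(1+\eta_n)\frac{n!}{2N^n}.
\]
These probabilities sum to $1-o(1)$. Together with \eqref{eq:upper}, this proves both statements.
\end{proof}

\begin{lemma}\label{lem:diam}
The intersection of a uniformly random chamber with the unit sphere whp has diameter at most $n^22^{-n}$.
\end{lemma}

\begin{proof}
A uniformly random hyperplane through the origin meets a chamber of angular diameter $\theta$ with probability at least $\theta/\pi$. By (F1) and Lemma~\ref{lem:kraft}, it meets at most $2\sum_{j<n}\binom{N-1}j=O(nT_n/N)$ chambers. So the average angular diameter is $O(n/N)$, and Markov's inequality applies.
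\end{proof}

\subsection{From chambers to games}

A chamber meets the hyperplane $v_j=0$, where $j\ge1$, exactly when its threshold function does not depend on $y_j$. There are at most $nT_{n-1}=o(2^{-n}T_n)$ chambers of this kind. The map
\[
F(v)=(v_0,|v_1|,\dots,|v_n|)
\]
sends the remaining chambers $2^n$-to-one onto the chambers of the games without null agents. There are also at most $nT_{n-1}$ games with a null agent. So the number of games is $(1+o(1))2^{-n}T_n$, and folding a uniform chamber by $F$ produces $G$ up to total variation error $o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Draw $M$, compute $v=v(M)$ from \eqref{eq:v} in exact rational arithmetic, and output the weights $|v_j|$ with quota $(v_0+\sum_{j\geq1}|v_j|)/2$. If $v(M)$ is undefined or the quota is out of range, output a fixed game. All numbers involved have polynomially many digits. Correctness follows from Lemma~\ref{lem:kraft} and the preceding paragraph.
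\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whp $\nu$ lies in the closure of $\ch(M)$. We combine Lemmas~\ref{lem:kraft} and~\ref{lem:diam} with Theorem~\ref{thm:normal}, writing $U=g/\|g\|$ and using that $F$ is $1$-Lipschitz. This gives a coupling in which, with probability at least $1-\epsilon/2$, every unit vector in the closed chamber of $G$ is within $\eta=n^{C_1}2^{-n}$ of $v^*=F(g)/\|g\|$. Here $C_1$ depends only on $\epsilon$. Whp we also have $\|g\|\le2\sqrt d$ and $\sum_{j\ge1}v_j^*\ge\sqrt n/2$.

If $[q;w]$ is a normalized representation of $G$, then $(2q-1,w_1,\dots,w_n)$ lies in the closed chamber. Dividing its unit multiple and $v^*$ by the sums of their last $n$ coordinates gives (a), with error $O(\eta)$.

If $G$ and $G^*$ disagree on $y$, then $|\ip{(-1,y)}{v^*}|\le\sqrt d\,\eta$, and so
\begin{equation}\label{eq:near}
\Big|\sum_j|g_j|y_j-g_0\Big|\le2d\eta .
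\end{equation}
For each $y$, conditioning on $g_1,\dots,g_n$ shows that \eqref{eq:near} has probability at most $2d\eta$. So whp it holds for at most $n^22^n\eta$ coalitions. This gives (b) and the Banzhaf part of (c).

Changing the status of one coalition $B$ changes $\varphi_i$ by at most $1/\binom n{|B|}$. The sum of this quantity over the coalitions satisfying \eqref{eq:near} has expectation at most $2d^2\eta$. Markov's inequality gives the Shapley part of (c).

For the last statement, fix one normalized representation of each game. The vector $(2q^*-1,w^*)$ has norm at least $n^{-1/2}$. So if (a) holds with error $\eta'$, then $v^*$ is within $3n\eta'$ of one of at most $T_n$ fixed unit vectors. The density of $v^*$ with respect to $\sigma$ is at most $2^n$. By \eqref{eq:upper}, the probability of (a) is at most
\[
2^nT_n(3n\eta')^n\le2(6eN\eta')^n,
\]
which tends to $0$ for $\eta'=2^{-n}/20$.
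\end{proof}

\begin{remark}\label{rem:iso}
Theorems~\ref{thm:main} and~\ref{thm:sample} remain true if $G$ is a uniform isomorphism class with uniformly random labels. This distribution weights each game by its number of automorphisms, so it suffices to show that the average number of nontrivial automorphisms is $o(1)$.

There are at most $n^{2s}$ permutations with $n-s$ cycles. If such a permutation with $s\geq1$ fixes a game, then by averaging the chamber meets the fixed subspace of the permutation. This subspace has dimension $d-s$, and at most $3N/4$ of our hyperplanes are distinct on it. By (F1), the permutation fixes at most $4(3N/4)^{n-s}/(n-s)!$ games. Summing over all nontrivial permutations and dividing by $2^{-n}T_n$ gives $O(n^3(3/4)^n)$.
\end{remark}

\section{Conjectural extensions}\label{sec:conj}

The lower bound in Theorem~\ref{thm:normal} and the average diameter in the proof of Lemma~\ref{lem:diam} both involve the scale $n2^{-n}$. We expect this to be the exact order.

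\begin{conjecture}
For every $\epsilon>0$ there is a constant $C$ such that, for large $n$, some coupling satisfies $\Pr[\|\nu-U\|\le Cn2^{-n}]\ge1-\epsilon$.
\end{conjecture}

Our method does not even give an exponent that is independent of $\epsilon$. The dependence comes from Lemma~\ref{lem:small}, which needs more moments as $\epsilon$ decreases. We also expect Theorem~\ref{thm:normal} to hold for other subgaussian entries at some exponentially small scale. Neither statement is used in this paper.

\section{Proving Theorem~\ref{thm:normal}}\label{sec:normal}

The lower bound is a counting argument. When $A$ has rank $n$, the vector $\nu$ takes at most $2\binom Nn$ values. The points of the sphere within $n/(3N)$ of these values have measure at most $2(e/3)^n$.

For the upper bound, we replace $\nu$ by a nearby random vector $W$ that has a density $\rho$ with respect to $\sigma$. We show that $\rho\ge1-\epsilon$ on most of the sphere. Since the total mass is at most $1$, this lower bound is all we need. In particular, we never have to estimate $\rho$ at vectors with arithmetic structure.

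\subsection{The density formula}

Let $\delta>0$, and let $\zeta\in\R^n$ be a standard Gaussian vector independent of $(A,\nu)$. Suppose that $A$ has rank $n$ and $\|\delta A^+\zeta\|<1$, where $A^+$ is the pseudoinverse. Then $Aw=\delta\zeta$ has two solutions on the unit sphere, and
\[
W=\delta A^+\zeta+\sqrt{1-\|\delta A^+\zeta\|^2}\;\nu
\]
is a uniformly chosen one. Otherwise we leave $W$ undefined. By (F3), whp $\|A^+\|\le d$, and whp $\|\zeta\|\le d$. So for exponentially small $\delta$, whp $W$ is defined and
\begin{equation}\label{eq:close}
\|W-\nu\|\le2d^2\delta .
\end{equation}

For a unit vector $w$, put $p(w)=\Ex\gamma_\delta(\ip xw)$, where $x$ is a random sign vector. Let $\mu_w$ be the distribution on sign vectors proportional to $\gamma_\delta(\ip xw)$. We write $\Ex_w$ for expectation when $x$, or each row of $A$ independently, has distribution $\mu_w$. Let $\chi_k$ be the norm of a standard Gaussian vector in $\R^k$, and put
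\[
\lambda_k=\Ex\chi_k=\sqrt2\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}=\sqrt k\Big(1-\frac1{4k}+O(k^{-2})\Big).
\]

\begin{lemma}\label{lem:rice}
On the event that it is defined, $W$ has density
\[
\rho(w)=\big(\sqrt{2\pi}\,p(w)\big)^n\;\frac{\Ex_w|\det[A;w]|}{\lambda_1\cdots\lambda_n}
\]
with respect to $\sigma$. Here $[A;w]$ is $A$ with the row $w$ appended.
\end{lemma}

\begin{proof}
For fixed $A$, the map $w\mapsto Aw$ from the sphere to $\R^n$ has Jacobian $|\det[A;w]|$, which vanishes if $A$ has rank below $n$. By the area formula, the density of $W$ with respect to surface area is
\[
\tfrac12\,\Ex\Big[|\det[A;w]|\prod_{i=1}^n\gamma_\delta(\ip{x_i}w)\Big]=\tfrac12\,p(w)^n\,\Ex_w|\det[A;w]| .
\]
The sphere has area $2\pi^{d/2}/\Gamma(d/2)=2(2\pi)^{n/2}/(\lambda_1\cdots\lambda_n)$.
\end{proof}

\subsection{Typical directions}

Fix an integer $s\ge8$, to be chosen at the end. From now on $d$ is large in terms of $s$. For a set $J$ of coordinates, let $x^J=\prod_{j\in J}x_j$. For a cutoff $L$, let
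\[
R_J(w)=\int_{|t|>L}\Ex\big[x^Je^{\mathrm it\ip xw}\big]\,e^{-\delta^2t^2/2}\,dt .
\]
Call a unit vector $w$ \emph{typical} if
\[
\|w\|_\infty\le\frac{\log d}{\sqrt d},\qquad
\Big|d\sum_jw_j^4-3\Big|\le d^{-1/3},\qquad
\sum_{|J|\le s}|R_J(w)|^2\le d^{-4}.
\]

\begin{lemma}\label{lem:typical}
There are $\delta\le2d^{s+5}2^{-d}$ and $L\in[\frac12\log d,2\log d]$ for which the typical vectors have measure $1-o(1)$.
\end{lemma}

\begin{proof}
The first two conditions hold on a set of measure $1-o(1)$, as one sees by writing $U=g/\|g\|$. For the third, start with $\delta_0=d^{s+5}2^{-d}$, $L_0=\log d$ and the Gaussian vector $w=g/\sqrt d$. Let $x,x'$ be random sign vectors, and let $j$ be the number of coordinates on which they agree. Taking the Gaussian expectation first, we get
\[
\Ex|R_J(w)|^2\le\Ex_j\iint_{|t|,|t'|>L_0}\exp\Big(-\frac{j(t-t')^2+(d-j)(t+t')^2}{2d}-\frac{\delta_0^2(t^2+t'^2)}2\Big)\,dt\,dt' .
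\]
There are three cases.
\begin{itemize}
\item If $d/4\le j\le3d/4$, the integrand is at most $e^{-(t^2+t'^2)/4}$, and the integral is $e^{-\Omega(\log^2d)}$.
\item The other values $1\le j\le d-1$ have total probability at most $2e^{-d/8}$, and for them the integral is at most $\pi d$.
\item The values $j=0$ and $j=d$ have total probability $2^{1-d}$, and for them the integral is at most $2\pi/\delta_0$.
\end{itemize}
Hence $\Ex\sum_{|J|\le s}|R_J(w)|^2=O(d^{-5})$.

Write $w=rU$, where the radius $r$ is independent of $U\sim\sigma$ and whp lies in $[1/2,2]$. The same bound then holds, up to a constant factor, conditionally on some value $r\in[1/2,2]$. Rescaling $t$ turns it into a bound for $U$, with $\delta=\delta_0/r$ and $L=rL_0$. Markov's inequality finishes the proof.
\end{proof}

Fix these $\delta$ and $L$, and fix a typical $w$. All estimates below are uniform in $w$. For $|t|\le L$ put
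\[
\phi(t)=\prod_j\cos(tw_j),\qquad \tau=\tau(t)=(\tan(tw_j))_j .
\]
Then $0<\phi(t)\le e^{-t^2/2}$ and $t^2w_j^2\le\tau_j^2\le2t^2w_j^2$. Also $\|\tau-tw\|\le|t|^3\|w\|_\infty^2$, and
\begin{equation}\label{eq:phi}
\phi(t)=e^{-t^2/2}\Big(1-\frac{t^4}{12}\sum_jw_j^4+O(d^{-3/2})\Big).
\end{equation}
Let $\av{\cdot}$ denote the average over $t\in[-L,L]$ with weight $\phi(t)e^{-\delta^2t^2/2}$. Every fixed moment of $t$ is bounded under this average, and $\av{t^2}=1+o(1)$. For a function $f$ on sign vectors, let $\tilde f$ be its multilinear extension to $\mathbb C^d$.

\begin{lemma}\label{lem:moments}
We have $(\sqrt{2\pi}\,p(w))^n=e^{-3/4}+o(1)$. For every real $f$ of degree at most $s$,
\[
\Ex_wf=\av{\tilde f(\mathrm i\tau)}+O(d^{-2}\|f\|_2),\qquad \Ex_wf=O(\|f\|_2),
\]
where the constants depend only on the degree of $f$.
\end{lemma}

\begin{proof}
For $|t|\le L$ we have $\Ex[f(x)e^{\mathrm it\ip xw}]=\phi(t)\tilde f(\mathrm i\tau)$. For $|t|>L$, expand $f$ in the monomials $x^J$ and use typicality together with the Cauchy--Schwarz inequality. Fourier inversion then gives
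\[
\Ex[f(x)\gamma_\delta(\ip xw)]=\frac1{2\pi}\int_{-L}^L\phi(t)\tilde f(\mathrm i\tau)e^{-\delta^2t^2/2}\,dt+O(d^{-2}\|f\|_2).
\]
For $f=1$, equation \eqref{eq:phi} gives $\sqrt{2\pi}\,p(w)=1-\frac14\sum_jw_j^4+O(d^{-3/2})$, and the first claim follows. For general $f$, Cauchy--Schwarz gives
\begin{equation}\label{eq:dom}
|\tilde f(\mathrm i\tau)|\le\|f\|_2\,(1+\|\tau\|^2)^{\deg f/2}\le\|f\|_2\,(1+2t^2)^{\deg f/2}.
\end{equation}
Dividing by $p(w)$ proves the other two claims.
\end{proof}

\subsection{Exposing one row}

Let $P$ be an orthogonal projection of rank $k\geq1$ with $Pw=0$. Define
\[
D=\|Px\|^2,\qquad Z=D-k,\qquad \lambda(P)=\Ex_w\sqrt D,\qquad b(P)=\sum_jP_{jj}w_j^2,\qquad Y(P)=\sum_jP_{jj}^2 .
\]
Note that $\lambda(P)>0$, $0\le b(P)\le1$ and $Y(P)\ge k^2/d$. In the next two lemmas, $K_0$ is a large absolute constant. The implied constants are also absolute, because only polynomials of degree at most $8$ occur.

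\begin{lemma}\label{lem:step}
For $k\ge K_0$,
\[
\log\frac{\lambda(P)}{\lambda_k}\ge\av{t^2}\frac{b(P)}{2k}+\frac1{4d}-O(k^{-3/2}).
\]
\end{lemma}

\begin{proof}
Let $H=P-\diag P$, so that $Z=x^{\mathsf T}Hx$ and $\|H\|\le1$. The Frobenius norm satisfies $\|H\|_F^2=k-Y(P)\le k-k^2/d$, and $\|Z\|_2\le\sqrt{2k}$. By Lemma~\ref{lem:moments} and (F5),
\begin{equation}\label{eq:Z34}
\Ex_wZ^3=O(k^{3/2}),\qquad\Ex_wZ^4=O(k^2).
\end{equation}

For the first moment, $\tilde Z(\mathrm i\tau)=\sum_jP_{jj}\tau_j^2-\|P\tau\|^2$. Since $Pw=0$, we have $\|P\tau\|\le\|\tau-tw\|$. Hence, for every $k\ge1$,
\begin{equation}\label{eq:Z1}
\av{t^2}\,b(P)-O(d^{-3/2})\le\Ex_wZ\le O(1).
\end{equation}

For the second moment, the multilinear extension of $Z^2$ at $m\in[-1,1]^d$ is the expectation of $Z^2$ for independent signs with means $m_j$. This equals
\[
(m^{\mathsf T}Hm)^2+4\sum_j(Hm)_j^2(1-m_j^2)+2\sum_{i,j}H_{ij}^2(1-m_i^2)(1-m_j^2).
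\]
As a polynomial identity, it remains valid at $m=\mathrm i\tau$. There the first term is at most $4t^4$, the second is nonpositive, and the third is at most $2\|H\|_F^2(1+\|\tau\|_\infty^2)^2$. Therefore
\begin{equation}\label{eq:Z2}
\Ex_wZ^2\le2k-\frac{2k^2}d+O\Big(1+\frac{k\log^2d}d\Big)=2k-\frac{2k^2}d+O(\sqrt k).
\end{equation}

Finally, $\sqrt{1+u}\ge1+u/2-u^2/8+u^3/16-O(u^4)$ for all $u\ge-1$. Take $u=Z/k$ and apply \eqref{eq:Z34}--\eqref{eq:Z2} to get
\[
\frac{\lambda(P)}{\sqrt k}\ge1+\av{t^2}\frac{b(P)}{2k}-\frac1{4k}+\frac1{4d}-O(k^{-3/2}).
\]
Comparing with the expansion of $\lambda_k$ proves the lemma.
\end{proof}

We also need to know that the projections that arise have nearly constant diagonals. Let $Q_P$ be the distribution on sign vectors given by $Q_P(x)=\|Px\|\,\mu_w(x)/\lambda(P)$. For $x$ in its support, put $P'=P-(Px)(Px)^{\mathsf T}/D$. This is a projection of rank $k-1$.

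\begin{lemma}\label{lem:diag}
For $k\ge K_0$,
\[
\Ex_{Q_P}Y(P')\le(1-1/k)^2\,e^{O(k^{-3/2})}\,Y(P).
\]
\end{lemma}

\begin{proof}
Fix $j$ with $P_{jj}>0$, and let $u=Pe_j/\sqrt{P_{jj}}$, a unit vector in the range of $P$. Then $P'_{jj}=P_{jj}(1-\xi)$, where $\xi=\ip ux^2/D\in[0,1]$. It suffices to show that $\Ex_{Q_P}\xi\ge1/k-O(k^{-3/2})$ and $\Ex_{Q_P}\xi^2=O(k^{-2})$.

By convexity, $D^{-1/2}\ge k^{-1/2}(1-Z/(2k))$. Applying \eqref{eq:Z1} to the projection $uu^{\mathsf T}$ gives $\Ex_w\ip ux^2\ge1-O(d^{-3/2})$. Lemma~\ref{lem:moments} and (F5) give $\Ex_w[\ip ux^2Z]=O(\sqrt k)$. Also $\lambda(P)\le\sqrt{k+O(1)}$, by \eqref{eq:Z1}. Hence
\[
\Ex_{Q_P}\xi=\frac{\Ex_w[\ip ux^2D^{-1/2}]}{\lambda(P)}\ge\frac1k-O(k^{-3/2}),
\]
where the integrand is read as $0$ when $D=0$.

For the second moment, split according to whether $D\ge k/2$. Using \eqref{eq:Z34},
\[
\Ex_w[\xi^2\sqrt D]\le(k/2)^{-3/2}\,\Ex_w\ip ux^4+\sqrt k\;\mu_w(Z<-k/2)=O(k^{-3/2}).
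\]
Lemma~\ref{lem:step} gives $\lambda(P)=\Omega(\sqrt k)$, so $\Ex_{Q_P}\xi^2=O(k^{-2})$.
\end{proof}

For bounded rank, the expansion in Lemma~\ref{lem:step} is too coarse, and we use higher moments instead.

\begin{lemma}\label{lem:small}
For all $K$ and $\eta>0$ there is $s\ge8$ such that the following holds for large $d$. If $w$ is typical, $Pw=0$, the rank of $P$ is $k\le K$, and $Y(P)\le d^{-1/2}$, then $\lambda(P)\ge e^{-\eta}\lambda_k$.
\end{lemma}

\begin{proof}
The distribution of $\chi_k^2$ is determined by its moments. By the method of moments and uniform integrability, there is an integer $\ell\geq4$ with the following property for all $k\le K$. If the first $\ell$ moments of a nonnegative random variable are within $1/\ell$ of those of $\chi_k^2$, then its square root has mean at least $e^{-\eta}\lambda_k$. Take $s=2\ell$.

Consider any sequence of pairs $(w,P)$ as in the statement, with $k$ fixed and $d\to\infty$. Both $\max_jP_{jj}$ and $\|w\|_\infty$ tend to $0$, and $Pw=0$. For uniform $x$, Lindeberg's theorem shows that $(Px,\ip xw)$, written in an orthonormal basis, converges to a standard Gaussian vector in $\R^{k+1}$. All its moments are bounded, by (F5). So for fixed $t$ and $a\le\ell$,
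\[
\Ex\big[D^ae^{\mathrm it\ip xw}\big]\to e^{-t^2/2}\,\Ex\chi_k^{2a}.
\]
Lemma~\ref{lem:moments} and dominated convergence, justified by \eqref{eq:dom}, give $\Ex_wD^a\to\Ex\chi_k^{2a}$. The lemma follows.
\end{proof}

\subsection{Completing the proof}

Expose the rows in the order $x_n,\dots,x_1$. Let $P_k$ be the projection onto the orthogonal complement of $w,x_{k+1},\dots,x_n$. Then $|\det[A;w]|=\prod_{k=1}^n\|P_kx_k\|$. Let $Q$ be the distribution under which $x_k$ is drawn from $Q_{P_k}$ at every step. Under $Q$, the projection $P_k$ has rank $k$, and by the definition of $Q_P$,
\begin{equation}\label{eq:tilt}
\Ex_w|\det[A;w]|=\Ex_Q\prod_{k=1}^n\lambda(P_k).
\end{equation}

Since $Y(P_n)\le d$, iterating Lemma~\ref{lem:diag} gives, for $k\ge K_0$,
\begin{equation}\label{eq:Y}
\Ex_QY(P_k)\le d\,(k/n)^2\,e^{O(k^{-1/2})}=\frac{k^2}d+O\Big(\frac{k^{3/2}}d\Big).
\end{equation}
By Cauchy--Schwarz,
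\[
\Big|b(P_k)-\frac kd\Big|=\Big|\sum_j\Big((P_k)_{jj}-\frac kd\Big)w_j^2\Big|\le\Big(Y(P_k)-\frac{k^2}d\Big)^{1/2}\Big(\sum_jw_j^4\Big)^{1/2}.
\]
So $\Ex_Q|b(P_k)-k/d|=O(k^{3/4}/d)$, and
\begin{equation}\label{eq:b}
\Ex_Q\sum_{k=K_0}^n\Big|\frac{b(P_k)}k-\frac1d\Big|=O(d^{-1/4}).
\end{equation}

Given $\epsilon>0$, choose a constant $K\ge K_0$ so large that the error terms in Lemma~\ref{lem:step}, summed over $k>K$, total at most $\epsilon/8$. Then choose $s$ by Lemma~\ref{lem:small}, with $\eta=\epsilon/(8K)$.

By Lemma~\ref{lem:step} and \eqref{eq:b}, with $Q$-probability $1-o(1)$,
\[
\sum_{k>K}\log\frac{\lambda(P_k)}{\lambda_k}\ge\frac12+\frac14-\frac\epsilon8-o(1).
\]
By \eqref{eq:Y}, with $Q$-probability $1-o(1)$ we have $Y(P_k)\le Y(P_K)\le d^{-1/2}$ for all $k\le K$. On that event, Lemma~\ref{lem:small} shows that the terms with $k\le K$ sum to at least $-\epsilon/8$.

Substitute these bounds into \eqref{eq:tilt}, and use Lemmas~\ref{lem:rice} and~\ref{lem:moments}. For every typical $w$ and all large $d$,
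\[
\rho(w)\ge(1-o(1))\;e^{-3/4}\,e^{1/2}\,e^{1/4}\;e^{-\epsilon/4}\ge1-\frac\epsilon2 .
\]
By Lemma~\ref{lem:typical}, $\int\min(1,\rho)\,d\sigma\ge1-\epsilon/2-o(1)$. So $W$ can be coupled with $U\sim\sigma$ in such a way that $W=U$ with at least this probability. By \eqref{eq:close}, with probability at least $1-\epsilon$ we then have
\[
\|\nu-U\|\le4d^{s+7}2^{-d}.
\]
Theorem~\ref{thm:normal} follows, with $C=s+8$. \qed

\section{Conclusions}\label{sec:concl}

Choosing a weighted voting game uniformly and drawing half-normal weights independently give nearly the same object. With probability $1-\epsilon$, they differ on a number of coalitions bounded by a polynomial whose degree depends only on $\epsilon$. Any question about power in most games that tolerates an error of $n^C2^{-n}$ thus becomes a question about independent weights.

Several problems remain, in addition to those of Section~\ref{sec:conj}. Our error probabilities tend to zero at no specified rate, and it would be useful to have a sampler with prescribed accuracy. Also, the quota of a uniform game is whp close to one half, so our results say nothing about games conditioned to be supermajority rules. Which distribution of weights describes those games?

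\end{document}
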